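# Counting Stationary Private Gains for Decentralized LQG Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Malikopoulos improve policies for the LQG team with $d$-step delayed sharing by gradient descent in constant gains on private information. We ask at how many points such a descent can stop. We treat two members with scalar actions and observations, and a plant of any order. The cost has at most $5^{d-1}$ isolated complex stationary points, and some plants have at least $2\cdot5^{d-2}$. Suppose that one member's action reaches the other's sensor in one step, and that either $d\le3$ or there is no reverse path. Then the number of complex stationary points, with multiplicity, is exactly the Fibonacci number $F_{3d-1}$. Over the reals, some plants have $3\cdot2^{d-2}$ strict local minima, all but one of which exceed the best cost by any prescribed factor.

## I. Introduction

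The information structure of a control problem shapes the cost that a local search sees. Policy gradient finds the optimal centralized regulator [1], and full-order centralized LQG control has no spurious local minima [2]. The one-step delay problem has an explicit solution [3], and quadratically invariant delay patterns reduce to a strictly convex quadratic program [4]. With a sharing delay of two or more steps, the members can signal through the plant, and the one-step theory fails [5].

Sufficient statistics for linear strategies in this setting were found in [6]. The optimal linear controller was characterized by coupled forward and backward equations in [7]. The closest work is that of Nguyen and Malikopoulos [8], who compute the gradient of the average cost in the private gains and descend until it vanishes. We study the set where it vanishes, and in particular whether its size is governed by the plant order or by the delay.

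Static decentralized feedback can have exponentially many components of stabilizing gains as the system grows [9]. Here the team has two scalar members and every gain is stabilizing, so the mechanism is different.

Our counts are Euclidean distance degrees in the sense of [10]. After the reduction in Section III-A, the general bound for quadratic programs with quadratic constraints [11] grows roughly like $13.5^d$. Degrees of Grassmannians were used to count pole-placing feedbacks in [12]. The coordinate subspaces in our proofs are the components of the jet scheme of $xy=0$ [13]. For $d=2$ our count is the classical one of five normals from a point to a paraboloid. We know of no earlier count for longer delays.

For two scalar members and constant private gains, we prove the following.

1. There are at most $5^{d-1}$ isolated complex stationary points, whatever the plant order. This is sharp within a factor $5/2$ (Theorems 4 and 6).
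2. If the round trip between the members through the plant is absent or slow enough, the number of complex stationary points with multiplicity is exactly a Fibonacci number. No genericity is assumed (Theorem 7).
3. The largest possible number of strict local minima lies between $3\cdot2^{d-2}$ and $(5^{d-1}+1)/2$. In our construction all but one are arbitrarily bad (Corollary 5 and Theorem 8).

## II. Problem Formulation

### A. System Model and Information Structure

We use the model of [8]:

$$
X_{t+1}=AX_t+B^1U^1_t+B^2U^2_t+W_t,\qquad Y^k_t=C^kX_t+V^k_t,\quad k\in\{1,2\}.
$$

Throughout, $U_t^k$ and $Y_t^k$ are scalars, while the state dimension is arbitrary. Symbols without a member index denote stacked quantities. The initial state and the white noises are independent, centered and Gaussian, with $\Sigma_W\succeq0$ and diagonal $\Sigma_V\succ0$.

Fix $d\ge2$. Each member knows its own history and the common information $\Delta_t=(Y_{0:t-d},U_{0:t-d})$. The cost is

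$$
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,[X_t^\top QX_t+U_t^\top RU_t],
$$

with $Q\succeq0$ and diagonal $R\succ0$.

### B. Baseline Policy

**Assumption 1.** The pairs $(A,B)$ and $(A,\Sigma_W^{1/2})$ are stabilizable. The pairs $(C,A)$ and $(Q^{1/2},A)$ are detectable.

Let $P$ be the stabilizing solution of the control Riccati equation, let $K$ be the regulator gain, and put $\mathcal R=R+B^\top PB$. We give $X_0$ the steady-state prediction error covariance, so that the centralized Kalman filter is time invariant:

$$
\check X_{t+1}=A(\check X_t+L\nu_t)+BU_t,\qquad \nu_t=Y_t-C\check X_t,\qquad \check X_0=0.
$$

The innovations $\nu_t$ are independent with covariance $\Sigma_\nu\succ0$. We write $J_c$ for the optimal centralized cost. The baseline policy is $U_t=K\widehat X_t$, where $\widehat X_t=\mathbb E[X_t\mid\Delta_t]$.

### C. Policy Improvement Class

As in [8], we consider the policies

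$$
U_t=K\widehat X_t+\sum_{a=0}^{d-1}\operatorname{diag}(\Theta^1_a,\Theta^2_a)\big(Y_{t-a}-\mathbb E[Y_{t-a}\mid\Delta_t]\big). \tag{1}
$$

Expectations are taken under the policy itself, and signals vanish at negative times. A baseline that already has private gains of this form only shifts $\Theta\in\mathbb R^{2d}$.

We will see that $J(\Theta)$ is a polynomial. A *complex stationary point* is a zero of $\nabla J$ in $\mathbb C^{2d}$. Multiplicity means multiplicity as a zero of $\nabla J$. It equals one exactly when the Hessian is nonsingular, and we then call the point *nondegenerate*.

Let $q$ be the unit delay, and put

$$
\Theta(q)=\sum_{a<d}\operatorname{diag}(\Theta^1_a,\Theta^2_a)q^a,\qquad G(q)=qC(I-qA)^{-1}B.
$$

Let $\ell_{12},\ell_{21}\in\{1,2,\dots,\infty\}$ be the orders of vanishing of $G_{12},G_{21}$ at $q=0$. These are the times an action needs to reach the other member's sensor. Define

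$$
n=\max\{d-\min(\ell_{12},\ell_{21}),\,0\}\le d-1 .
$$

## III. Counting the Stationary Points

### A. Closed-Loop Coordinates

Write $[\,\cdot\,]_d$ for truncation of a power series to degrees below $d$. Write $\|\cdot\|^2$ for the sum of the squares of all coefficients.

**Lemma 1 (Stationary Cost).** Every real $\Theta$ gives bounded second moments. With $Z=[(I-\Theta G)^{-1}\Theta]_d$,

$$
J(\Theta)=J_c+\big\|\mathcal R^{1/2}[MZH-N]_d\,\Sigma_\nu^{1/2}\big\|^2, \tag{2}
$$

where

$$
M=I-qK(I-qA)^{-1}B,\quad H=I+qC(I-qA)^{-1}AL,\quad N=K(I-qA)^{-1}L .
$$

This is essentially the cost formula of [4, Thm. 3]. We derive it because our pattern need not be quadratically invariant.

*Proof.* Put $z_t=U_t-K(\check X_t+L\nu_t)$. The filter gives $Y=GU+H\nu$ and $z=MU-N\nu$.

Under (1), all observations and actions are linear in the innovations. The common information $\Delta_t$ generates the same $\sigma$-field as $\nu_{0:t-d}$. During its first $d$ steps, the response to any one innovation therefore obeys $U=\Theta Y$. During those steps the response of $U$ is $ZH$, and that of $z$ is $MZH-N$.

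Since $\mathbb E[z_t\mid\Delta_t]=0$, the response of $z$ vanishes afterward. Hence $z=[MZH-N]_d\,\nu$. Second moments are bounded because

$$
\check X_{t+1}=(A+BK)(\check X_t+L\nu_t)+Bz_t .
$$

Completion of squares gives $J=J_c+\mathbb E[z_t^\top\mathcal Rz_t]$ for $t\ge d$, which is (2). ∎

Since $M(0)=H(0)=I$, the cost is a strictly convex quadratic function of $Z$.

Let $\mathbb A_n=\mathbb C[q]/(q^n)$, identified with the polynomials of degree below $n$. Its units are the elements with nonzero constant term.

**Lemma 2 (Reduction to a Quadric).** Let $g=G_{12}G_{21}$. A real polynomial change of variables, with polynomial inverse, turns $J$ into $J_c+\mathcal Q(x,y,w)$ plus the sum of the squares of $2(d-n)$ further variables. Here $x,y\in\mathbb A_n$ are free, and $w\in\mathbb A_n$ is the unique solution of

$$
\varphi:=xy-w-gw^2=0 . \tag{3}
$$

The function $\mathcal Q$ is a real quadratic polynomial in the $3n$ coefficients of $(x,y,w)$, with positive definite Hessian.

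*Proof.* Work modulo $q^d$. Since $G(0)=0$, the map $\Theta\mapsto Z$ on all $2\times2$ matrices is polynomial. Its inverse is also polynomial:

$$
\Theta=(I+ZG)^{-1}Z=\frac{Z+(\det Z)\operatorname{adj}G}{\det(I+ZG)} .
$$

So $\Theta$ is diagonal exactly when

$$
Z=\begin{bmatrix}x&G_{12}w\\G_{21}w&y\end{bmatrix},\qquad w=\det Z=xy-gw^2 .
$$

As $g(0)=0$, the last equation determines the coefficients of $w$ recursively as polynomials in those of $x$ and $y$.

The matrix $Z$ is an injective linear function of $x,y$ modulo $q^d$ and $w$ modulo $q^n$. The coefficients of $x,y$ of degree at least $n$ do not affect $w$ modulo $q^n$. Completing the square in those coefficients in (2) gives the result. ∎

If $n=0$ there is a single, nondegenerate stationary point. We assume $n\ge1$ in the proofs below.

**Lemma 3 (Realization).** Let $n=d-1$, $\gamma\in\mathbb R$ and $\varepsilon>0$. Let $h,x^\circ,y^\circ,w^\circ\in\mathbb A_n$ be real, with $h$ a unit. There is a plant with nilpotent $A$ and $J_c\le\varepsilon$ whose reduced problem, after a linear change of $w$, is

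$$
\mathcal Q=\|x-x^\circ\|^2+\|y-y^\circ\|^2+(1+\gamma^2)\|w-w^\circ\|^2,\qquad xy=hw+\gamma q^2w^2 . \tag{4}
$$

If $\gamma=0$, then $G_{12}=0$.

*Proof.* Take $G_{11}=G_{22}=0$, $G_{21}=[q/h]_d$, $G_{12}=\gamma G_{21}$, and

$$
Z^\circ=\begin{bmatrix}x^\circ&\gamma qw^\circ\\qw^\circ&y^\circ\end{bmatrix}.
$$

Let $0<r<1$, and let $\zeta_t$ be white Gaussian noise with covariance $(1-r)I$. The state is a shift register holding $\zeta_{t-d:t}$ and $U_{t-d+1:t-1}$. Put $Y=GU+\zeta+V$ and $R=\Sigma_V=rI$. Choose $Q$ so that

$$
X_{t+1}^\top QX_{t+1}=(1-r)\,\big|U_t-(1-r)^{-2}(Z^\circ\zeta)_t\big|^2 .
$$

The action $U_t$ affects no later state cost, so $KX_t=(1-r)^{-1}(Z^\circ\zeta)_t$. This is independent of $\Delta_t$, so $K\widehat X_t=0$. Hence $U=Z\nu$, where $\nu=\zeta+V$ has identity covariance. Using $\mathbb E[\zeta_t\mid\nu_t]=(1-r)\nu_t$, we obtain

$$
J=J_c+\|Z-Z^\circ\|^2,\qquad J_c=\big((1-r)^{-2}-1\big)\|Z^\circ\|^2 .
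$$

Take $r$ small and use $w=(\det Z)/h$. ∎

We now write down the stationarity conditions. They apply to any $g$ with $g(0)=0$ and any real strictly convex quadratic $\mathcal Q$.

Put $v=(x,y,w)$. Let $\langle\mathbf p,v\rangle$ be the coefficient of $q^{n-1}$ in the bilinear product $\mathbf p\cdot v$. This pairing is nondegenerate on $\mathbb A_n^3$. The gradient of $\mathcal Q$ with respect to it is an invertible affine map $\mathbf p=\mathcal Wv+\mathbf p^\circ$. The stationary points are the solutions of

$$
\varphi=0,\qquad \mathbf p=\mu\,\mathbf a\ \text{ for some }\mu\in\mathbb A_n,\qquad\text{where } \mathbf a=(y,\ x,\ -1-2gw). \tag{5}
$$

The multiplier $\mu$ is determined by $v$, since $a_3$ is a unit. We use two observations repeatedly.

**(P) Positivity.** If $\mathbf p=\mathcal Wv$ and $xp_1=yp_2=wp_3=0$, then $v=0$. Indeed, whether a product vanishes in $\mathbb A_n$ depends only on the orders of its factors. Conjugating coefficients preserves orders, so $\langle\mathcal Wv,\bar v\rangle=0$. The Hessian is real and positive definite, so $v=0$.

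**(G) Genericity.** For $\mathbf p^\circ$ outside a proper algebraic set, all stationary points are nondegenerate and have $x(0)y(0)\ne0$. Indeed, they form the fiber over $\mathbf p^\circ$ of the polynomial map $(x,y,\mu)\mapsto\mu\mathbf a-\mathcal Wv$ from $\mathbb C^{3n}$ to itself. Its critical values, and the image of $\{x(0)y(0)=0\}$, lie in proper algebraic sets.

We also use two standard facts [14].

- *Conservation of number.* Suppose a square holomorphic system has an isolated zero of multiplicity $m$. After a small perturbation it has exactly $m$ zeros nearby, with multiplicity.
- *Bézout's theorem.* A pure-dimensional affine variety of degree $m$ meets an affine space of complementary dimension in at most $m$ isolated points, with multiplicity. If the two do not meet at infinity, the intersection is finite and equality holds.

### B. A Bound for Every Plant

**Theorem 4 (Upper Bound).** Under Assumption 1, a team of two scalar members has at most $5^n\le5^{d-1}$ isolated complex stationary points, counted with multiplicity.

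*Proof.* The operator $D=q\,\frac{d}{dq}$ is a derivation of $\mathbb A_n$. Let $\kappa$ be the power series $Dg/g$, or $\kappa=1$ if $g=0$. Then $Dg=\kappa g$ and $\kappa(0)\ge1$. The operator $D+\kappa$ is triangular on $\mathbb A_n$ with positive diagonal, so it is invertible. Put

$$
\mathbf b=(Dx+\kappa x,\ Dy,\ Dw+\kappa w).
$$

Expanding gives $\mathbf a\cdot\mathbf b=(D+\kappa)\varphi$. Thus (5) is equivalent, with the same multiplicities, to

$$
a_3p_1=a_1p_3,\qquad a_3p_2=a_2p_3,\qquad\mathbf a\cdot\mathbf b=0\pmod{q^n}. \tag{6}
$$

Now consider the variety

$$
\mathcal G=\{(\mathbf a,\mathbf b,\mathbf p,s)\in\mathbb C^{10}:\ \mathbf a\times\mathbf p=s\mathbf b,\quad\mathbf a\cdot\mathbf b=\mathbf p\cdot\mathbf b=0\}.
$$

These five equations are the Plücker relations for two-dimensional subspaces of $\mathbb C^5$. So $\mathcal G$ is the cone over that Grassmannian, and it has dimension $7$ and degree $5$ [14, §14.7]. Where $a_3\ne0$, it is smooth and is cut out by the three equations that contain $a_3$. At $s=0$ these are the equations in (6).

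Regard $\mathbf a,\mathbf b,\mathbf p$ as affine functions of $v$ whose entries are polynomials of degree below $n$. In (6), replace the modulus $q^n$ by a nearby monic polynomial $\chi$ of degree $n$ with distinct roots. Any finite set of isolated solutions persists with its total multiplicity. At the perturbed solutions, $a_3$ is close to $-1$ at each root of $\chi$.

Evaluating $(\mathbf a,\mathbf b,\mathbf p,0)$ at the $n$ roots maps the $v$-space isomorphically onto an affine space $S_\chi\subset\mathbb C^{10n}$ of dimension $3n$. The perturbed solutions become isolated points of $S_\chi\cap\mathcal G^n$, with the same multiplicities. The product $\mathcal G^n$ has dimension $7n$ and degree $5^n$, so Bézout's theorem gives the bound. ∎

**Corollary 5.** In the same setting, $J$ has at most $(5^n+1)/2$ strict local minima on $\mathbb R^{2d}$.

*Proof.* Take $m$ strict local minima. By (G), a small real change of $\mathbf p^\circ$ makes the reduced cost a proper Morse function on $\mathbb R^{2n}$ with at least $m$ local minima. By the Morse inequalities, it has at least $m-1$ critical points of index one. The proof of Theorem 4 applies to it, so $2m-1\le5^n$. ∎

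**Theorem 6 (The Base 5 Is Sharp).** For every $d\ge3$, some plant with two scalar members and nilpotent $A$ has at least $2\cdot5^{d-2}$ nondegenerate complex stationary points.

Example 1 below covers $d=2$.

*Proof.* Put $k=d-2$. We first study an auxiliary problem on $\mathbb A_k^3$. Its constraint is (3) with $g=\gamma q$, and its objective $\mathcal Q$ is as in (4). Here $\kappa=1$. The linear parts of our three affine maps are

$$
\mathbf a_0=(y,x,-2\gamma qw),\qquad\mathbf b=(Dx+x,Dy,Dw+w),\qquad\mathbf p=\mathcal Wv .
$$

*Step 1: no solutions at infinity.* We claim that for small real $\gamma\ne0$, the equations

$$
\mathbf a_0\times\mathbf p=0,\qquad\mathbf b\cdot\mathbf p=0\pmod{q^k} \tag{7}
$$

force $v=0$.

We first show that (7) implies $v\cdot\mathbf p\equiv0$ whenever $\gamma\neq0$. Let $v\ne0$, and compute in $\mathbb C[[q]]$. Write $\mathbf a_0=q^i\mathbf a'$ with $\mathbf a'(0)\ne0$. Choose an index $c$ with $a'_c(0)\ne0$, taking $c=3$ if possible. Put $\mu=p_c/a'_c$ and $\mathbf r=\mathbf p-\mu\mathbf a'$.

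Then $r_c=0$, and the cross product equation gives $q^i\mathbf r\equiv0$. By the choice of $c$, the other two entries of $v$ are divisible by $q^i$, and so are those of $\mathbf b$. Hence $v\cdot\mathbf r\equiv\mathbf b\cdot\mathbf r\equiv0$. With $\varphi_0=xy-\gamma qw^2$, this gives

$$
v\cdot\mathbf p\equiv2\mu q^{-i}\varphi_0,\qquad\mathbf b\cdot\mathbf p\equiv\mu q^{-i}(D+1)\varphi_0 .
$$

The two right sides have the same order, so $v\cdot\mathbf p\equiv0$.

Now suppose that (7) has nonzero solutions along a sequence $\gamma\to0$. Normalize them and pass to a limit. We obtain $v\ne0$ and $\tau\in\mathbb A_k$ with

$$
xp_1=yp_2=\tau,\qquad wp_3=-2\tau,\qquad xp_3=yp_3=0,\qquad\mathbf b\cdot\mathbf p=0 .
$$

By (P), $\tau\ne0$. Let $i,j,l$ be the orders of $x,y,w$. The coefficient of $\mathbf b\cdot\mathbf p$ at the order of $\tau$ gives $(i+1)+j-2(l+1)=0$, that is, $i+j=2l+1$. But $xp_3=yp_3=0\ne wp_3$ gives $i,j\ge l+1$. This contradiction proves the claim. Fix such a $\gamma$.

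*Step 2: the auxiliary problem has $5^k$ stationary points.* For $\chi$ near $q^k$ with distinct roots, $S_\chi$ and $\mathcal G^k$ do not meet at infinity, and their intersection is uniformly bounded in $v$. Otherwise a normalized limit would solve (7). For the same reason, the unperturbed system has finitely many solutions.

Bézout's theorem gives exactly $5^k$ intersection points. By boundedness, $a_3$ is nonzero at the roots of $\chi$ at each of them. Conservation of number then gives $5^k$ stationary points, with multiplicity. For generic real targets, (G) shows that they are nondegenerate and have $x(0)y(0)\ne0$.

*Step 3: two copies inside a team problem.* Take (4) with $n=k+1$, $h=q+\epsilon$ and generic real targets. Where $x(0)\ne0$, the constraint set is the graph $y=(hw+\gamma q^2w^2)/x$. This graph depends holomorphically on $\epsilon$, including at $\epsilon=0$. There it reads

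$$
y=qy',\qquad xy'=w+\gamma qw^2\pmod{q^k},
$$

with the top coefficients of $x$ and $w$ free. By Step 2 it carries $5^k$ nondegenerate stationary points, all with $y(0)=0$.

Exchanging $x$ and $y$ gives $5^k$ more, with $x(0)=0\ne y(0)$. All $2\cdot5^k$ points persist for small real $\epsilon\ne0$, and Lemma 3 supplies the plant. ∎

### C. The Exact Count

Let $F_1=F_2=1$ and $F_{m+2}=F_{m+1}+F_m$.

**Theorem 7 (Fibonacci Count).** Consider two scalar members under Assumption 1, and suppose that $\ell_{12}+\ell_{21}\ge n$. Then $J$ has finitely many complex stationary points. Their number, with multiplicity, is exactly $F_{3n+2}$.

The hypothesis holds for every plant if $d\le3$. It holds for every $d$ if $G_{12}=0$ or $G_{21}=0$. For $n=1,\dots,5$ the counts are $5,21,89,377,1597$.

*Proof.* The hypothesis says that $g=0$ in $\mathbb A_n$. Consider the smooth variety of dimension $3n$

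$$
\Gamma=\{(\xi,\pi)\in\mathbb A_n^3\times\mathbb A_n^3:\ \pi_1=\xi_2\xi_3,\ \ \pi_2=\xi_1\xi_3,\ \ \pi_3=\xi_1\xi_2\}.
$$

Put $v=(\xi_1,\xi_2,\pi_3)$, $\mathbf p=(\pi_1,\pi_2,-\xi_3)$ and $\mu=\xi_3$. Then (5) describes the intersection of $\Gamma$ with the affine space $\mathbf p=\mathcal Wv+\mathbf p^\circ$.

*Step 1: the cone at infinity.* Let $\mathcal C$ be the scheme defined by the top-degree forms of all polynomials vanishing on $\Gamma$. Its irreducible components have dimension $3n$, and $\deg\mathcal C=\deg\Gamma$. Every nonzero point of $\mathcal C$ is the leading coefficient of a Laurent curve in $\Gamma$:

$$
(\xi(s),\pi(s))=s^{-m}(\xi^*,\pi^*)+O(s^{1-m}),\qquad m\ge1 .
$$

The coefficient of $s^{-2m}$ in the equations of $\Gamma$ gives $\xi_j^*\xi_k^*=0$ for $j\ne k$.

Next, put $\tau=\xi_1\xi_2\xi_3$. Since $\tau=\xi_k\pi_k$ for each $k$, its coefficient at $s^{-2m}$ is $\tau^*=\xi_k^*\pi_k^*$. Comparing coefficients of $s^{-2m-1}$ in

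$$
\frac{d\tau}{ds}=\sum_k\pi_k\frac{d\xi_k}{ds}
$$

gives $-2m\tau^*=-3m\tau^*$. Hence $\xi_k^*\pi_k^*=0$ for each $k$.

By (P), the affine space does not meet $\Gamma$ at infinity. So the stationary points are finite in number, and their total multiplicity is $\deg\Gamma$.

The equations $\xi_k\pi_k=0$ define the union of the $3n$-dimensional coordinate spaces

$$
E_{\mathbf i}=\{q^{i_k}\mid\xi_k,\ \ q^{n-i_k}\mid\pi_k\ \text{ for }k=1,2,3\},\qquad0\le i_k\le n .
$$

Each component of $\mathcal C$ is therefore one of these spaces. Because $\xi_j\xi_k$ vanishes on it, its index lies in

$$
\mathcal I=\{\mathbf i:\ i_j+i_k\ge n\text{ whenever }j\ne k\}.
$$

Let $m_{\mathbf i}\ge0$ be the multiplicity of $E_{\mathbf i}$ in $\mathcal C$. Then $\deg\Gamma=\sum_{\mathbf i\in\mathcal I}m_{\mathbf i}$.

*Step 2: an identity that determines the multiplicities.* Let $\alpha_0,\dots,\alpha_3$ be a basis of $\mathbb Z^4$, and put $\sigma=\alpha_1+\alpha_2+\alpha_3$. Give the coefficient of $q^l$ in $\xi_k$ the degree $\alpha_k+l\alpha_0$. Give the coefficient of $q^l$ in $\pi_k$ the degree $\sigma-\alpha_k+l\alpha_0$. This grading is positive, and the equations of $\Gamma$ are homogeneous.

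We use three properties of the multidegree [15, §8.5]:

- It depends only on the multigraded Hilbert series, which is unchanged on passing to top-degree forms.
- It is additive over components of maximal dimension, counted with multiplicity.
- For a complete intersection, it is the product of the degrees of the equations.

Set $\alpha_0=1$ and write $(\alpha)_i=\alpha(\alpha+1)\cdots(\alpha+i-1)$. Equating the multidegrees of $\Gamma$ and $\mathcal C$ gives the polynomial identity

$$
\prod_{k=1}^3(\sigma-\alpha_k)_n=\sum_{\mathbf i\in\mathcal I}m_{\mathbf i}\,T_{\mathbf i},\qquad T_{\mathbf i}=\prod_{k=1}^3(\alpha_k)_{i_k}(\sigma-\alpha_k)_{n-i_k}. \tag{8}
$$

Evaluate $T_{\mathbf i}$ at $(\alpha_1,\alpha_2,\alpha_3)=-\mathbf j$, with $\mathbf j\in\mathcal I$. The factors $(\sigma-\alpha_k)_{n-i_k}$ are nonzero, since $\sigma-\alpha_k\le-n$. So $T_{\mathbf i}(-\mathbf j)\ne0$ exactly when $\mathbf i\le\mathbf j$ entrywise. This evaluation matrix is triangular with nonzero diagonal. Hence the $T_{\mathbf i}$ are linearly independent, and (8) determines the $m_{\mathbf i}$.

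*Step 3: solving the identity.* In six variables $t_k,u_k$, put

$$
e=t_1t_2t_3,\qquad f=u_1t_2t_3+t_1u_2t_3+t_1t_2u_3,\qquad\rho=u_1u_2u_3 .
$$

Define polynomials $P_n$ by

$$
\sum_{n\ge0}P_nz^n=\frac{1+ez}{1-(e+f)z-e\rho z^2}. \tag{9}
$$

Expanding the geometric series shows that $P_n$ is a combination of the monomials $\prod_kt_k^{i_k}u_k^{n-i_k}$ with $\mathbf i\in\mathcal I$. We show that its coefficients satisfy (8).

Set $u_k=1-t_k$, and put

$$
\omega_1=t_1u_2u_3,\qquad\omega_2=u_1t_2u_3,\qquad\omega_3=u_1u_2t_3 .
$$

Their elementary symmetric functions are $1-e-f-\rho$, $\rho f$ and $e\rho^2$. Therefore

$$
(1-\rho z)\big(1-(e+f)z-e\rho z^2\big)=\prod_k(1+\omega_kz)-z .
$$

Also $2e+f-\rho=t_1+t_2+t_3-1$. Subtracting $1/(1-\rho z)$ from (9) now gives

$$
\sum_{n\ge0}(P_n-\rho^n)z^n=\frac{(t_1+t_2+t_3-1)\,z}{\prod_k(1+\omega_kz)-z}. \tag{10}
$$

Let $\alpha_1,\alpha_2,\alpha_3>0$, and let the $t_k$ be independent with laws $\mathrm{Beta}(\alpha_k,\sigma-\alpha_k)$. Since $\mathbb E\,t_k=\alpha_k/\sigma$, we have $\mathbb E[t_1+t_2+t_3-1]=0$.

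The joint density is proportional to $\omega_1^{\alpha_1}\omega_2^{\alpha_2}\omega_3^{\alpha_3}/(e\rho)$. Multiplying it by a monomial in the $\omega_k$ only shifts the parameters $\alpha_k$. So $t_1+t_2+t_3-1$ is orthogonal to every polynomial in the $\omega_k$, and (10) yields $\mathbb E\,P_n=\mathbb E\,\rho^n$.

Since

$$
\mathbb E[t_k^iu_k^{n-i}]=\frac{(\alpha_k)_i(\sigma-\alpha_k)_{n-i}}{(\sigma)_n},
$$

this equality is (8) with the coefficients of $P_n$ in place of the $m_{\mathbf i}$. It holds for all positive parameters, hence identically. By Step 2, those coefficients are the $m_{\mathbf i}$.

To sum them, set all six variables equal to $1$ in (9). The generating function of $\deg\Gamma$ is

$$
\frac{1+z}{1-4z-z^2}=\sum_{n\ge0}F_{3n+2}z^n,
$$

because $F_2=1$, $F_5=5$ and $F_{m+6}=4F_{m+3}+F_m$. ∎

### D. Real Local Minima

The preceding counts include complex points. We now show that exponentially many stationary points can be real local minima.

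**Theorem 8 (Many Poor Minima).** Let $d\ge2$ and $\Lambda>1$. There is a plant with two scalar members, nilpotent $A$ and $G_{12}=0$ for which $J$ has at least $3\cdot2^{d-2}$ nondegenerate real local minima. At least $3\cdot2^{d-2}-1$ of them cost more than $\Lambda\min_\Theta J(\Theta)$.

*Proof.* Use (4) with $\gamma=0$ and targets

$$
x^\circ=1+q+\dots+q^{n-1},\qquad y^\circ=\delta x^\circ,\qquad w^\circ=1,
$$

where $\delta>0$ is small. For $1\le k\le n$ and $i,j\geq0$ with $i+j=n-k$, let $\mathcal X_{i,j}(h)$ be the set of real triples $(q^ix',q^jy',w)\in\mathbb A_n^3$ satisfying

$$
x'y'\equiv hw\pmod{q^k}.
$$

We construct real units $h_k$ with the following property. On each $\mathcal X_{i,j}(h_k)$, the function $\mathcal Q$ has $3\cdot2^{k-1}$ nondegenerate local minima with $w(0)\ne0$. One of those on $\mathcal X_{0,n-k}(h_k)$ has value below $2n\delta^2$, and all the others have value above $1/2$. Note that $w(0)\ne0$ forces $x'(0)y'(0)\ne0$.

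*The case $k=1$.* Take a small constant $h_1=\epsilon>0$. Writing subscripts for coefficients, the only constraint is $x_iy_j=\epsilon w_0$. After minimizing over the free coefficients, $\mathcal Q$ becomes

$$
i+j\delta^2+(x_i-1)^2+(y_j-\delta)^2+(w_0-1)^2 .
$$

The implicit function theorem gives three nondegenerate minima, each with $w_0$ near $1$.

- In the chart $(x_i,w_0)$, there is one near $(1,1)$. As $\epsilon\to0$, its value tends to $i+(j+1)\delta^2$.
- In the chart $(y_j,w_0)$, there is one near $(\delta,1)$. Its value tends to $i+1+j\delta^2$.
- Put $x_i=-\sqrt\epsilon\,u$ and $y_j=-\sqrt\epsilon\,w_0/u$. The function is a constant plus $(w_0-1)^2+2\sqrt\epsilon\,(u+\delta w_0/u)+O(\epsilon)$. Dividing the $u$-derivative by $\sqrt\epsilon$ gives a stationary point near $(u,w_0)=(\sqrt\delta,1)$. The diagonal Hessian entries are positive, of orders $\sqrt\epsilon$ and $1$, and the mixed entry is $O(\sqrt\epsilon)$. So this point is a nondegenerate minimum. Its value tends to $i+1+(j+1)\delta^2$.

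These values have the required sizes.

*From $k$ to $k+1$.* Put $h_{k+1}=\epsilon+qh_k$ with a new small $\epsilon$, and let $i+j=n-k-1$. Where $x'(0)\ne0$, the constraint can be solved for the first $k+1$ coefficients of $y'$, smoothly in $\epsilon$. At $\epsilon=0$, this part of $\mathcal X_{i,j}(h_{k+1})$ coincides with the corresponding part of $\mathcal X_{i,j+1}(h_k)$. Likewise, the part where $y'(0)\ne0$ coincides with that of $\mathcal X_{i+1,j}(h_k)$.

The two families of minima are disjoint, since the first has $y'(0)=0$ and the second does not. Both persist for small $\epsilon\ne0$, together with the strict bounds on their values and the condition $w(0)\ne0$. The one cheap minimum is inherited only when $i=0$. This completes the induction.

Finally, apply Lemma 3 with $h=h_n$. Then $\min J<\varepsilon+2n\delta^2$, while the other constructed minima cost more than $1/2$. Take $\delta$ and $\varepsilon$ small. ∎

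The coefficients of $J$ depend continuously on the plant. The conclusion of Theorem 8 therefore also holds for all nearby plants, including plants coupled in both directions.

## IV. Examples

### A. Example 1

Take $d=2$ in Lemma 3, with $h=1$, $\gamma=0$, $x^\circ=y^\circ=12$ and $w^\circ=14$. With $x=\Theta^1_0$ and $y=\Theta^2_0$,

$$
J-J_c=(x-12)^2+(y-12)^2+(xy-14)^2+(\Theta^1_1)^2+(\Theta^2_1)^2 .
$$

Subtracting the stationarity equations for $x$ and $y$ gives $(x-y)(15-xy)=0$. If $x=y$, then $x^3-13x-12=0$. If $xy=15$, then $x+y=12$. The stationary points have $\Theta^1_1=\Theta^2_1=0$ and are as follows.

| $(x,y)$ | $J-J_c$ | Type |
|---|---|---|
| $(6+\sqrt{21},\,6-\sqrt{21})$ | 115 | global minimum |
| $(6-\sqrt{21},\,6+\sqrt{21})$ | 115 | global minimum |
| $(4,4)$ | 132 | saddle |
| $(-3,-3)$ | 475 | strict local minimum |
| $(-1,-1)$ | 507 | saddle |

All five are real and nondegenerate, and three are local minima. So the bounds of Theorem 4 and Corollary 5 are both attained over the reals at $d=2$.

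### B. Example 2

The first example of [8] has scalar members, with $C^1B^2=C^2B^1=1$. Hence $\ell_{12}=\ell_{21}=1$. By Theorem 7, this plant has exactly $5$ complex stationary points at $d=2$ and exactly $21$ at $d=3$, with multiplicity.

At the delay $d=5$ used there, it has at most $625$ isolated complex stationary points and at most $313$ strict local minima. These bounds do not decide whether the policy computed in [8] is the best in its class.

## V. Conclusion

For two scalar members, the number of isolated complex stationary private gains is bounded in terms of the delay alone, and its largest value is of order $5^d$. Without a fast round trip through the plant, it is exactly a Fibonacci number. A descent method can face exponentially many local minima, and local optimality gives no bound on the ratio to the best cost.

The results do not cover vector-valued members or time-varying gains. We have not determined the exact count for general plants coupled in both directions when $d\ge4$. Informal calculations suggest $4\cdot5^{d-2}+1$, but we have no proof. The largest numbers of real stationary points and of local minima also remain open for $d\ge3$.

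## Acknowledgement of Language Model Usage

This paper was written by Claude, a language model. The calculations have not been checked by computer algebra.

## References

[1] M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," in *Proc. ICML*, 2018.

[2] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

[3] N. R. Sandell, Jr. and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, no. 2, 1974.

[4] A. Lamperski and J. C. Doyle, "The $\mathcal H_2$ control problem for quadratically invariant systems with delays," arXiv:1312.7724, 2013.

[5] P. Varaiya and J. Walrand, "On delayed sharing patterns," *IEEE Trans. Autom. Control*, vol. 23, no. 3, 1978.

[6] A. Mahajan and A. Nayyar, "Sufficient statistics for linear control strategies in decentralized systems with partial history sharing," *IEEE Trans. Autom. Control*, vol. 60, no. 8, 2015.

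[7] J. Xu, H. Zhang, and T. Başar, "Decentralized LQG control with $d$-step delayed information sharing pattern," *IEEE Trans. Autom. Control*, vol. 68, no. 1, 2023.

[8] H. Nguyen and A. A. Malikopoulos, "Policy improvement from private information for decentralized LQG teams," arXiv:2610.15289, 2026.

[9] H. Feng and J. Lavaei, "Connectivity properties of the set of stabilizing static decentralized controllers," *SIAM J. Control Optim.*, vol. 58, 2020.

[10] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas, "The Euclidean distance degree of an algebraic variety," *Found. Comput. Math.*, vol. 16, 2016.

[11] J. Nie and K. Ranestad, "Algebraic degree of polynomial optimization," *SIAM J. Optim.*, vol. 20, 2009.

[12] R. W. Brockett and C. I. Byrnes, "Multivariable Nyquist criteria, root loci, and pole placement: A geometric viewpoint," *IEEE Trans. Autom. Control*, vol. 26, no. 1, 1981.

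[13] R. A. Goward, Jr. and K. E. Smith, "The jet scheme of a monomial scheme," *Comm. Algebra*, vol. 34, 2006.

[14] W. Fulton, *Intersection Theory*, 2nd ed. Springer, 1998.

[15] E. Miller and B. Sturmfels, *Combinatorial Commutative Algebra*. Springer, 2005.
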